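# One-shot Learners Using Edit Corrections: Finite Languages with One and with Five Word Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher who rejects a sentence can also supply a correction: a sentence of the target language at the least edit distance from it. We show that such corrections do not suffice for efficient learning even of *finite* languages. Over every fixed alphabet with at least two letters, a learner needs $\exp(\ell^{\Omega(1/\log\log\ell)})$ queries to identify a language whose words have length at most $\ell$. This holds for languages with only $2^{O((\log\log \ell)^2)}$ words, of five different lengths, all but one of which are known in advance. It also holds if the learner can ask subset queries and receives corrected least counterexamples. In contrast, polynomially many corrections suffice when all words have the same length. The method behind the positive result also answers a question of Mousawi, San Pietro and Zilles on learning shuffle ideals from membership queries.

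## 1 Introduction

In Angluin's model of learning via queries [Ang88], a learner questions a teacher finitely many times and then commits to one conjecture. Jain and Kinber [JK07] added a formal counterpart of the corrections that children receive: negative feedback comes with the *nearest positive example*. Their sentences are natural numbers, so nearness depends on a coding. They concluded by proposing to study notions of closeness that reflect the sentences themselves, and to apply them to concrete classes such as automata and regular expressions.

The standard measure of how much a sentence has been rephrased is the *edit distance*. The first class on which to test it is the class of finite languages. With membership queries alone, finding even one word can take exponentially many queries. With the numerical corrections of [JK07], a finite language inside a known range is easy to learn, since one query in the middle of a gap between known elements essentially shows whether the gap is empty. Under the edit distance, one correction still reveals a first word. The question is whether the learner can always make the teacher reveal a *new* word, instead of repeating known ones.

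Correction queries for automata were introduced in [BDT06], and several kinds of corrections are compared in [Tir08]. Edit corrections give efficient learners for certain balls of strings [BHJT08]. A variant of them does so for patterns and some regular expressions [Kin08]. A general framework for nearest examples of the opposite label is developed in [MSS+25] and applied to shuffle ideals in [MSZ26].

The work closest to our question concerns other metrics. For $n$ hidden points of $\{0,1\}^\ell$ under the Hamming distance, Prabhu and Woodruff [PW24] gave a learner using $\exp(\tilde O(\sqrt{\ell\log n}))$ queries. Black, Roy and Soriano [BRS26] reduced this to $(n\ell)^{O(\log \ell)}$. Black and So [BS26] determined the worst-case complexity in normed spaces, where it can be exponential in the dimension, and asked about other metric spaces. We know of no earlier superpolynomial lower bound for finite languages under the edit distance, and of no polynomial upper bound even for languages with one word length.

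We establish the following.

(a) Finite languages are not learnable from polynomially, or even quasipolynomially, many edit corrections. There is a very small set of words behind which one further word stays hidden for $\exp(\ell^{\Omega(1/\log\log\ell)})$ queries (Theorem 3). Only five word lengths occur. The bound holds for randomized learners, for every way of breaking ties, and for the edit distance versions of all the query types of [JK07].

(b) The longest words of *every* finite language can be found with polynomially many corrections, given a bound on their length. Thus languages with one word length are efficiently learnable. So are languages whose word lengths differ by at most a constant (Theorem 14).

(c) Shuffle ideals whose generators have equal length are learnable from polynomially many membership queries (Theorem 15). This was proved for at most two generators in [MSZ26] and left open in general.

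Sections 2 and 3 fix the notation and the learning model. Section 4 proves (a), and Section 5 proves (b) and (c). Section 6 lists what remains open.

## 2 Notation and Preliminaries

The alphabet is $\Sigma=\{0,1,\ldots,\sigma-1\}$, where $\sigma\ge2$. Logarithms are to base 2. Intervals consist of integers, and the positions of a word $x$ are $0,\ldots,|x|-1$. A *factor* is a contiguous part of a word. We write $s\sqsubseteq x$ if $s$ is a subsequence of $x$, not necessarily contiguous. By $\mathrm{lcs}(x,s)$ we denote the length of a longest common subsequence.

A nonzero letter is called a *mark*. We let $m(x)$ and $z(x)$ be the numbers of marks and of zeros in $x$. Positions outside $x$ carry no marks.

An *alignment* of $s$ with $x$ reads both words from left to right. Each step either *pairs* the next letters of the two words, or reads the next letter of one word and leaves it *unpaired*. The cost is the number of unpaired letters plus the number of pairs of different letters. The edit distance $\mathrm{ed}(x,s)$ is the least cost of an alignment. We put $\mathrm{ed}(x,S)=\min_{s\in S}\mathrm{ed}(x,s)$.

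**Proposition 1** *(a) $\mathrm{ed}(x,s)\ge\max(|x|,|s|)-\mathrm{lcs}(x,s)$. If $s\sqsubseteq x$, then $\mathrm{ed}(x,s)=|x|-|s|$.*

*(b) If $j\ge z(x)$, then $\mathrm{ed}(x,0^j)\le m(x)+\max(0,j-|x|)$.*

*(c) Suppose each interval of a finite family has at least a fraction $\delta$ of its points in a set $X$. Then the union of the family has at most $2|X|/\delta$ points.*

PROOF. (a) The pairs of equal letters form a common subsequence, and each remaining letter of the longer word costs 1. If $s\sqsubseteq x$, pair $s$ with an occurrence of it in $x$.

(b) If $j\le|x|$, pair the letters of $0^j$ with all the zeros and any $j-z(x)$ marks of $x$. Otherwise, pair every letter of $x$.

(c) A minimal subfamily with the same union covers no point more than twice. ∎

We also use Hoeffding's inequality [Hoe63]: the average of $b$ independent random variables with values in $[0,1]$ exceeds its expectation by $\varepsilon$ or more with probability at most $\exp(-2\varepsilon^2b)$.

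## 3 Definitions for Learning via Edit Corrections

We transfer the queries of [JK07] from numbers to words.

**Definition 2** Let $L\subseteq\Sigma^*$ be the target language.

(a) A *correction query* is a word $x\in\Sigma^*$. The answer is 'yes' if $x\in L$. Otherwise it is 'no', together with a word of $L$ at the least edit distance from $x$.

(b) A *bounded correction query* is answered in the same way, except that only words of length at most $|x|$ are eligible as corrections.

(c) A *subset query* is a language $H\subseteq\Sigma^*$. The answer is 'yes' if $H\subseteq L$. Otherwise it is the least word of $H-L$ in the length-lexicographic order, together with its correction or bounded correction.

The teacher breaks ties arbitrarily, and says 'none' if no word is eligible as a correction.

A learner *identifies* $L$ if it stops after finitely many queries and outputs a description of $L$. It receives no text for $L$. Our lower bound places no restriction on the running time of the learner or on the lengths of its queries.

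## 4 Languages with Five Word Lengths

Our main result shows that one word can be hidden from all the queries of Definition 2.

**Theorem 3** *For every $\sigma\ge2$ there are constants $c,C>0$ such that the following holds for all sufficiently large $\ell$. There is a class of languages of the form $S\cup\{h\}$, with $S$ fixed, such that*

*(a) $|S|\le2^{C(\log\log\ell)^2}$;*

*(b) the words of these languages have five different lengths, all at most $\ell$;*

*(c) for $Q=\exp(\ell^{c/\log\log\ell})$, every randomized learner making at most $Q$ queries of the types in Definition 2 identifies some language of the class with probability at most $1/Q$.*

*Part (c) holds even if the teacher reveals all the nearest eligible words in each answer.*

The hidden word $h$ will consist mostly of zeros. The difficulty lies in Proposition 1(b). A mark of the query costs 1 whether it is paired with a zero or left unpaired, so marks let an alignment shift for free. Even a query with few marks may therefore match all the ones of $h$ without knowing their positions.

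We use these free shifts against the learner. The set $S$ contains words with evenly spaced marks, and one of them is closer than $h$ to any query whose marks are well spread over some interval. Every remaining query has gaps at many scales, and so allows little shifting around most positions. We then cluster the ones of $h$ at many scales, so that this amount of shifting cannot bring them onto marks.

Recursive random constructions were used for other edit distance lower bounds in [AKO10]. The iteration over scales is in the spirit of regularity arguments for words [APP13]. We need no result of either paper.

### 4.1 The hard languages

Fix an integer $t$ with $15\sigma\cdot0.95^{t-1}\le1/100$. Let $J$ be a sufficiently large power of 2, and put

$$\varepsilon=J^{-2},\qquad b=J^6,\qquad t'=336\,t\log b,$$
$$\rho=b^{8t},\qquad \lambda=b^{8t'},\qquad\gamma=\lambda^{-3},$$
$$T=b^{2J},\qquad k=T^2,\qquad M=k^2=b^{8J}.$$

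Define scales by $R_{-1}=1$ and

$$R_j=\lambda R_{j-1}\quad(0\le j\le J),\qquad R_j=\rho R_{j-1}\quad(J<j\le2J).$$

Finally, put

$$R=R_{2J},\qquad N=TR,\qquad V=\gamma N/2^{12},\qquad D=16/\gamma,\qquad q=M/D.$$

All these numbers, except possibly $t$ and $t'$, are integral powers of 2. Implicit constants in this section may depend on $\sigma$. Note that $\log\lambda=O(\log^2J)$, whereas $\log T=12J\log J$. Using this and $0.95^{14}<1/2$, we obtain the following for large $J$.

(P1) $R_J=\lambda M^{t'}$, $R=\lambda M^{t+t'}$, and $2\lambda\le M$.

(P2) $0.95^{t'}\le\rho^{-3}$ and $8/\varepsilon\le b\le\rho\le\lambda$.

(P3) $\varepsilon R_{j-1}\ge8b^j$ for $1\le j\le2J$.

(P4) $q\ge4k$, $R\ge6T$, and $V\ge\max(2R,4k)$.

(P5) $\log N=\Theta(J\log^2J)$ and $\varepsilon^2b=J^2$.

**The known words.** For a mark $a$ and an integer $0\le e<t+t'$, define the *probe*

$$v_{a,e}=(a0^{g-1})^{q-1}a,\qquad\text{where } g=(D-1)M^e.$$

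Its length is at most $M^{e+1}\le R$. Let $S$ consist of

(i) the words $0^{N-k-1}$ and $0^N$, and the words $a^{N+1}$ for all $a\in\Sigma$;

(ii) all words $0^iv0^j$ of length $N-V$ or $N+V$, where $v$ is a probe and $i$ is a multiple of $V/4$.

Then

$$|S|\le\sigma+2+2\sigma(t+t')(8N/V+1)=2^{O(\log^2J)}.\tag{1}$$

**The hidden word.** The *gadget of level $0$* is $10^{R_0-1}$. For $1\le j\le2J$, a random *gadget of level $j$* is the following word of length $R_j$. Cut its positions into $b$ zones of equal length, and cut each zone into cells of length $R_{j-1}$. In each zone, choose one cell uniformly and fill it with a random gadget of level $j-1$. All choices are independent, and all other cells are filled with zeros.

A gadget of level $j$ has $b^j$ ones. Let $h$ be the concatenation of $T$ independent gadgets of level $2J$. It has length $N$ and contains $k$ ones, so $h\notin S$.

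For a query $x$, let $S_x=\{s\in S\mid |s|\le\max(|x|,N)\}$. Theorem 3 will follow from the next statement about a single query.

**Theorem 4** *For every $x\in\Sigma^*$,*
$$\Pr_h\bigl[\mathrm{ed}(x,h)\le\mathrm{ed}(x,S_x)\bigr]\le\exp(-T/5000).$$

We prove it in Sections 4.2–4.5.

### 4.2 Admissible queries

Consider an alignment of a word over $\{0,1\}$ with $x$, or with a factor of $x$. A *hit* is a one of that word paired with a mark of $x$. A *slip* is an unpaired zero of either word. The *profit* of the alignment is

$$(\text{number of hits})-\tfrac12(\text{number of slips}).$$

**Lemma 5** *An alignment of $h$ with $x$ of profit $\pi$ costs at least $m(x)+k-2\pi$. In particular, $\mathrm{ed}(x,h)\ge m(x)-k$.*

PROOF. Suppose there are $H$ hits. The other $m(x)-H$ marks of $x$ and the other $k-H$ ones of $h$ are unpaired or paired with zeros. Each of them costs 1, as does each slip, and these costs belong to different steps. Finally, $\pi\le k$. ∎

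Call $x$ *admissible* if $\mathrm{ed}(x,h)\le\mathrm{ed}(x,S_x)$ for at least one possible value of $h$. Theorem 4 is trivial for other queries. Until its proof is complete, $x$ is a fixed admissible query.

**Lemma 6** *(a) $z(x)\le N$ and $N-k\le|x|\le\sigma N$.*

*(b) $m(x)-k\le\mathrm{ed}(x,S_x)\le m(x)+k/2$.*

PROOF. (a) Suppose a letter $a$ occurs more than $N$ times in $x$. Then $a^{N+1}\in S_x$ is at distance $|x|-N-1$ from $x$, while every $h$ is at distance at least $|x|-N$. This contradicts admissibility, and both upper bounds follow.

Suppose $|x|\le N-k-1$. By Proposition 1, $\mathrm{ed}(x,0^{N-k-1})\le N-k-1-z(x)$, while $\mathrm{ed}(x,h)\ge N-k-z(x)$ for every $h$. This is again a contradiction.

(b) The first inequality follows from admissibility and Lemma 5. If $|x|\ge N-k/2$, the second follows by applying Proposition 1(b) to $0^N$. Otherwise, use $\mathrm{ed}(x,0^{|x|})\le m(x)$ and $\mathrm{ed}(0^{|x|},0^{N-k-1})\le k/2$. ∎

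An occurrence of a mark in $x$ is *inner* if there are at least $2V$ marks on each side of it, and *outer* otherwise. At most $4V$ marks are outer. For a mark $a$, an interval is *$a$-dense* if at least a fraction $\gamma$ of its positions carry inner occurrences of $a$.

We now show that the probes force an admissible query to have gaps everywhere.

**Lemma 7** *Let $a$ be a mark and $0\le e<t+t'$. Cut an interval $I$ of length $M^{e+1}$ into $M$ blocks of length $M^e$. Then at most $0.95M$ of the blocks are $a$-dense.*

PROOF. Call a block *thin* if it is not $a$-dense, and suppose that fewer than $M/20$ blocks are thin. Then $I$ contains an inner mark. Since $|I|\le R\le V/2$, there are at least $V$ marks on each side of $I$. In particular, $I$ lies inside $x$. Put $P=M^e$, $g=(D-1)P$ and $v=v_{a,e}$.

*Step 1: choosing positions for the marks of $v$.* Number the blocks from $0$ to $M-1$. By averaging, there is $0\le\beta<D$ such that at most $q/20$ of the blocks $\beta+iD$, $0\le i<q$, are thin. Choose a position $\tau_i$ in block $\beta+iD$, carrying the letter $a$ whenever this block is not thin. Then

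$$g\le\tau_i-\tau_{i-1}\le g+2P.$$

Put $p_0=\tau_0$. For $1\le i<q$, let $\mu_i$ be the number of marks in the open interval $(p_{i-1},p_{i-1}+g)$, and put

$$p_i=\min(\tau_i,\ p_{i-1}+g+\mu_i).$$

Since $p_{i-1}\le\tau_{i-1}$, we have

$$p_{i-1}+g\le p_i\le p_{i-1}+g+\mu_i.\tag{2}$$

*Step 2: most of the $p_i$ carry $a$.* Call an index $i\ge1$ *poor* if $\mu_i<4P$. The interval $(p_{i-1},p_{i-1}+g)$ lies in $I$ and contains at least $D-3$ whole blocks. If $i$ is poor, fewer than $4/\gamma=D/4$ of them are $a$-dense, so at least $D/2$ are thin. These intervals are disjoint by (2). Hence at most $(M/20)/(D/2)=q/10$ indices are poor.

The lag $d_i=\tau_i-p_i\ge0$ satisfies $d_0=0$ and

$$d_i\le\max(0,\ d_{i-1}+2P-\mu_i).$$

Consider a maximal run of consecutive indices with $d_i>0$. Within the run, a poor index raises the lag by at most $2P$, and any other index lowers it by at least $2P$. The lag is zero before the run and positive at its end. Thus more than half of the indices of the run are poor. It follows that $p_i\ne\tau_i$ for at most $q/5$ indices. So at least $q-q/5-q/20=3q/4$ of the positions $p_i$ carry $a$.

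*Step 3: aligning the probe.* Write $x=x'yx''$, where $y$ extends from $p_0$ to $p_{q-1}$ inclusive. Pair the marks of $v$ with the positions $p_i$. By (2), the factor strictly between $p_{i-1}$ and $p_i$ has length at least $g-1$ and has at most $g-1$ zeros. By Proposition 1(b), it can be aligned with $0^{g-1}$ at a cost not exceeding its number of marks. Therefore

$$\mathrm{ed}(y,v)\le\bigl(m(y)-3q/4\bigr)+q/4\le m(y)-2k.\tag{3}$$

*Step 4: extending the probe to a word of $S_x$.* Put $N'=N+V$ if $|x|\ge N+2V$, and $N'=N-V$ otherwise. In the second case $z(x)<N-2V$, because the existence of an inner mark gives $m(x)>4V$. In both cases, Lemma 6(a) now gives

$$z(x)+V\le N'\le|x|-V+k.$$

We want $i$ and $j$ with $i+|v|+j=N'$, $z(x')\le i\le|x'|$ and $z(x'')\le j\le|x''|$. These conditions place $i$ in the intersection of two intervals. The upper endpoint of the intersection exceeds its lower endpoint by the least of the four numbers

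$$m(x'),\qquad m(x''),\qquad N'-|v|-z(x')-z(x''),\qquad |x'|+|x''|+|v|-N'.$$

The first two are at least $V$. The third is at least $V-|v|\ge V/2$, and the fourth is at least $V-k-|y|\ge V/4$. So $i$ can be chosen as a multiple of $V/4$.

The word $s=0^iv0^j$ then belongs to $S$, and to $S_x$ since $N'\le|x|$. By (3) and Proposition 1(b), $\mathrm{ed}(x,s)\le m(x)-2k$. This contradicts Lemma 6(b). ∎

Applying the lemma at successive scales confines almost all inner marks to a small set.

**Corollary 8** *Let $0\le e\le t+t'$, and cut an interval $W$ of length $5R$ into blocks of length $M^e$. One can remove at most a fraction $\sigma\cdot0.95^{t+t'-e}$ of these blocks so that at most $5\sigma\gamma R$ inner marks remain in $W$.*

PROOF. Fix a mark $a$. By (P1), $W$ can be cut into blocks of length $M^{t+t'}$. Select all of them. Then repeat the following $t+t'-e$ times: cut each selected block into $M$ equal parts, and select only the $a$-dense parts.

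By Lemma 7, the blocks selected at the end cover at most a fraction $0.95^{t+t'-e}$ of $W$. The rest of $W$ is a disjoint union of intervals that are not $a$-dense, so it has at most $\gamma|W|$ inner occurrences of $a$. Remove the blocks selected at the end, for every mark $a$. ∎

### 4.3 Positions that allow shifting are rare

For $0\le j\le2J$, call an interval of length $2R_j$ *crowded at level $j$* if it contains more than $\varepsilon R_{j-1}/4$ marks. At level 0, this just means that it contains a mark. Let $A$ be the union of all crowded intervals of all levels. For an integer $p$, put

$$f_j(p)=\frac{|A\cap[p,p+R_j)|}{R_j}.$$

The set $A$ depends on $x$ only. Call $p$ *clean* if $W_p=[p-2R,p+3R)$ contains at most $\gamma R$ outer marks.

The next lemma explains why two ratios between scales are used. At the upper levels, we have a moderate bound on the density of marks in the whole of $W_p$. At the lower levels, we have a much stronger bound on most of $W_p$.

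**Lemma 9** *If $p$ is clean, then $f_{2J}(p)\le1/50$.*

PROOF. Every crowded interval that meets $[p,p+R)$ lies in $W_p$. We bound the union of the crowded intervals inside $W_p$.

*Levels $j>J$.* Here a crowded interval has marks in more than a fraction $\varepsilon/(8\rho)\ge\rho^{-2}$ of its positions. By Corollary 8 with $e=0$ and by (P2), the number of marks in $W_p$ is at most

$$5\sigma\cdot0.95^{t+t'}R+5\sigma\gamma R+\gamma R\le11\sigma\rho^{-3}R.$$

By Proposition 1(c), these intervals cover at most $22\sigma R/\rho$ positions.

*Levels $j\le J$.* Here a crowded interval has marks in more than a fraction $\lambda^{-2}$ of its positions. By (P1), its length is at most $M^{t'+1}$. Apply Corollary 8 with $e=t'+1$.

An interval that meets a removed block lies within this block and its two neighbours. So all such intervals together cover at most

$$3\sigma\cdot0.95^{t-1}\cdot5R\le R/100$$

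positions. Outside the removed blocks, $W_p$ has at most $6\sigma\gamma R$ marks. By Proposition 1(c), the other intervals cover at most $12\sigma\gamma\lambda^2R=12\sigma R/\lambda$ positions.

For large $J$, the three bounds add up to at most $R/50$. ∎

### 4.4 Gadgets cannot be shifted onto marks

Let $0\le p\le|x|$. A *placement* of a word $G$ at $p$ is an alignment of $G$ with a possibly empty factor of $x$ starting at $p$.

A placement of $G$ induces a placement of each nonempty factor $G'$ of $G$: take the steps from the one reading the first letter of $G'$ to the one reading its last letter. If some disjoint factors contain all the ones of $G$, then the profit of the placement of $G$ is at most the sum of the profits of their induced placements.

Call a gadget of level $j$ *typical* if, for every $0\le p\le|x|$, each of its placements at $p$ has profit at most

$$b^j\bigl(f_j(p)+4j\varepsilon\bigr).$$

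The bound is required for all $p$ at once, because an alignment may choose $p$ after seeing the gadget.

**Lemma 10** *For $0\le j\le2J$, a random gadget of level $j$ is typical with probability at least $1-\varepsilon$.*

PROOF. We use induction on $j$. At any level, the required bound is trivial if $[p,p+2R_j)$ is crowded, since then $f_j(p)=1$.

Let $j=0$, and suppose $[p,p+2R_0)$ is not crowded. Then it has no marks. The only one of the gadget is its first letter, so a hit needs at least $2R_0$ slips. The profit is therefore at most 0.

Let $j\ge1$. Let $G_1,\ldots,G_b$ be the gadgets of level $j-1$ inside the random gadget $G$, and let $o_1,\ldots,o_b$ be their starting positions in $G$. Consider two events:

(i) at most $2\varepsilon b$ of the $G_i$ are not typical;

(ii) for every $0\le p\le|x|$, we have $\frac1b\sum_if_{j-1}(p+o_i)\le f_j(p)+\varepsilon$.

The average in (ii) has expectation exactly $f_j(p)$, since the cells partition $G$ and all zones have equally many cells. By the induction hypothesis, Hoeffding's inequality and Lemma 6(a), the probability that (i) or (ii) fails is at most

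$$(\sigma N+2)\exp(-2\varepsilon^2b).$$

By (P5), this is at most $\varepsilon$. We show that $G$ is typical when both events hold.

Consider a placement of $G$ at $p$, and put $E=\varepsilon R_{j-1}/4$. We may assume that $[p,p+2R_j)$ contains at most $E$ marks. We may also assume that there are fewer than $2b^j$ slips, since otherwise the profit is at most 0. By (P3), $2b^j\le E$. Let $p_i$ be the position of the induced placement of $G_i$.

An unpaired letter of $G$ is a slip or a one, so there are at most $2E$ such letters. Hence $p_i-p\ge o_i-2E$.

For the other direction, consider the first $\min(p_i-p,2R_j)$ letters of $x$ from position $p$ on. At most $o_i$ of them are paired, at most $E$ are slips, and at most $E$ are marks. Thus

$$\min(p_i-p,2R_j)\le o_i+2E<2R_j,$$

and so $p_i-p\le o_i+2E$.

We have shown that $|p_i-(p+o_i)|\le\varepsilon R_{j-1}$. Consequently, $f_{j-1}(p_i)\le f_{j-1}(p+o_i)+\varepsilon$. A gadget $G_i$ that is not typical still has profit at most $b^{j-1}$. By (i) and (ii), the placement of $G$ has profit at most

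$$b^{j-1}\sum_{i=1}^b\Bigl(f_{j-1}(p+o_i)+\varepsilon+4(j-1)\varepsilon\Bigr)+2\varepsilon b^j\ \le\ b^j\bigl(f_j(p)+4j\varepsilon\bigr).$$

Hence $G$ is typical. ∎

### 4.5 The lower bound

PROOF OF THEOREM 4. By Lemma 10 and Hoeffding's inequality, with probability at least $1-\exp(-T/5000)$ at most $T/50$ of the $T$ gadgets forming $h$ are not typical. Assume this, and take any alignment of $h$ with $x$. It induces placements of these gadgets. Each gadget has $T$ ones, and so has profit at most $T$.

A gadget with positive profit has fewer than $2T$ slips. Thus at least $R-3T\ge R/2$ of its letters are paired. The gadgets with positive profit are therefore placed at positions $p$ that are at least $R/2$ apart, and each outer mark lies in at most 10 of their intervals $W_p$. The number of these gadgets placed at positions that are not clean is at most

$$\frac{10\cdot4V}{\gamma R}=\frac{40T}{2^{12}}<\frac T{100}.$$

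By Lemma 9, a typical gadget placed at a clean position has profit at most $T(1/50+8J\varepsilon)$. Hence the whole alignment has profit at most

$$T^2\Bigl(\frac1{50}+\frac8J+\frac1{50}+\frac1{100}\Bigr)\le\frac k{10}.$$

By Lemmas 5 and 6(b), $\mathrm{ed}(x,h)\ge m(x)+4k/5>\mathrm{ed}(x,S_x)$. ∎

PROOF OF THEOREM 3. Given $\ell$, take the largest power of two $J$ for which $2N\le\ell$. By (P5), $\log\ell=\Theta(J\log^2J)$, and so $\log\log\ell=\Theta(\log J)$. Part (a) follows from (1). The five lengths in part (b) are

$$N-V,\quad N-k-1,\quad N,\quad N+1,\quad N+V.$$

Also, $\log T=12J\log J=\Theta(\log\ell/\log\log\ell)$. Put $\delta=\exp(-T/5000)$.

Suppose $\mathrm{ed}(x,h)>\mathrm{ed}(x,S_x)$. Then the words nearest to $x$ are the same in $S\cup\{h\}$ as in $S$. The same holds for bounded corrections. Indeed, if $|x|<N$, then $h$ is not eligible, and if $|x|\ge N$, then $S_x$ is the set of eligible words of $S$.

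First consider a learner making at most $Q'$ correction queries, bounded or not, to a teacher who reveals all the nearest eligible words. Fix its random choices, and run it on the target $S$ for at most $Q'$ queries. This run does not depend on $h$. By Theorem 4, the run on $S\cup\{h\}$ is the same, except with probability $Q'\delta$.

The output of the fixed run, if there is one, is correct for at most one value $h_0$ of $h$. Theorem 4 with $x=h_0$ gives $\Pr[h=h_0]\le\delta$. Averaging over the learner's random choices, its probability of success on a random target is at most $(Q'+1)\delta$. So the same bound holds for some fixed target.

A subset query $H$ can be simulated by querying the words of $H$ in increasing order until the first answer 'no'. This takes at most $|S|+2$ queries. Thus a learner making $Q$ queries of any of the types succeeds on some target with probability at most $((|S|+2)Q+1)\delta$. For a sufficiently small $c>0$, this is at most $1/Q$. ∎

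Each language of Theorem 3 has a deterministic automaton and a regular expression of size $\ell^{1+o(1)}$. This gives the following consequence.

**Corollary 11** *No learner identifies all finite languages over $\Sigma$, with probability at least $1/2$, using a number of queries that is polynomial or quasipolynomial in the size of the target. This holds whether the target is represented by a list of words, a deterministic automaton or a regular expression.*

## 5 Languages with One Word Length

The hidden word of Section 4 is protected by words longer than itself. We now show that this is necessary.

### 5.1 Separating supersequences

Let $r\ge1$, $B\subseteq\Sigma^r$ and $h\in\Sigma^r-B$. A word *separates $h$ from $B$* if it has $h$ as a subsequence, but no word of $B$. Such a word can be sampled without knowing $h$. The proof starts from the classical fact that the number of supersequences of a given length is the same for all words of $\Sigma^r$ (see [CS75]).

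**Lemma 12** *Given $r$ and $B\subseteq\Sigma^r$, one can sample in polynomial time a word $x$ with $|x|\le\sigma r$ such that, for every $h\in\Sigma^r-B$,*

$$\Pr[x\text{ separates }h\text{ from }B]\ge\frac1{8(\sigma r)^3(|B|+1)}.$$

PROOF. For $s=s_1\cdots s_r$, let $X_j(s)$ be the set of words of length $r+j$ of the form

$$u_1s_1u_2s_2\cdots u_rs_r,\qquad u_i\in(\Sigma-\{s_i\})^*.$$

This factorization is unique, since it describes the leftmost occurrence of $s$. A word has $s$ as a subsequence if and only if it has a prefix in some $X_j(s)$. The size of $X_j(s)$ is

$$c_j=\binom{r+j-1}{j}(\sigma-1)^j,$$

which does not depend on $s$. Put $j^*=(\sigma-1)(r-1)$. Since $c_{j+1}/c_j=(\sigma-1)(r+j)/(j+1)$, we have

$$c_{j+1}\ge\sigma c_j\quad\text{if and only if}\quad j<j^*.\tag{4}$$

In a stream of independent uniform letters, $s$ is first completed at time $r+j$ with probability $c_j/\sigma^{r+j}$. This time has expectation $\sigma r$, so it is at most $2\sigma r$ with probability at least $1/2$. By (4), its most likely value is $r+j^*$. Thus

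$$c_{j^*}/\sigma^{r+j^*}\ge1/(4\sigma r).\tag{5}$$

*A growth process.* Start from $y_0=s$. Given $y_j\in X_j(s)$, choose one of its $r+j$ letters uniformly. If this letter belongs to $u_is_i$, insert in front of it a uniform letter different from $s_i$. Call the result $y_{j+1}$. This is Pólya's urn scheme.

Each word of $X_{j+1}(s)$ arises from exactly $j+1$ triples (previous word, position, inserted letter), one for each letter of its parts $u_i$. By induction, $y_j$ is uniform on $X_j(s)$.

*The sampler.* Choose one of the following two branches with equal probability. If $B=\emptyset$ or $j^*=0$, always use the first.

1. Output a uniform word of length $r+j^*$.
2. Choose $s\in B$, $j\in\{1,\ldots,j^*\}$ and $i\in\{0,\ldots,j\}$ uniformly. Take a uniform word of $X_i(s)$ and append $j-i$ uniform letters. Delete the letter at a uniform position, and output the result.

*Analysis.* Fix $h\notin B$, and call a word *good* if it separates $h$ from $B$. Run the growth process from $y_0=h$, which is good. Let $\theta$ be the probability that $y_{j^*}$ is good. By (5), branch 1 outputs a good word with probability at least $\theta/(4\sigma r)$. If $B=\emptyset$ or $j^*=0$, then $\theta=1$ and we are done.

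Otherwise, let $Y_j$ be the set of words in $X_j(h)$ that are not good, but become good after deleting some letter. If $y_{j^*}$ is not good, then the first word of the process that is not good lies in some $Y_j$. Hence

$$\sum_{j=1}^{j^*}|Y_j|/c_j\ge1-\theta.$$

A word $y\in Y_j$ has some $s\in B$ as a subsequence, so it has a prefix in $X_i(s)$ for some $i\le j$. By (4), $c_i\sigma^{j-i}\le c_j$. Therefore branch 2 builds $y$, before the deletion, with probability at least $1/(|B|(\sigma r)^2c_j)$. It then deletes a suitable letter with probability at least $1/(\sigma r)$.

Summing over $j$ and $y$, branch 2 outputs a good word with probability at least $(1-\theta)/(|B|(\sigma r)^3)$. Averaging the bounds for the two branches proves the lemma. ∎

Repeated sampling separates all words at once.

**Corollary 13** *For every $B\subseteq\Sigma^r$ there is a set $U_r(B)$ of $O((|B|+1)\sigma^3r^4\log\sigma)$ words, each of length at most $\sigma r$, whose subsequences of length $r$ are exactly the words of $\Sigma^r-B$.*

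PROOF. Take $\lceil8(\sigma r)^3(|B|+1)\ln(\sigma^r/\eta)\rceil$ independent samples from Lemma 12. Discard those having a word of $B$ as a subsequence. By a union bound over $h$, the remaining words have the required subsequences with probability at least $1-\eta$. Take $\eta=1/2$. ∎

In the terminology of [MSZ26], $U_r(B)$ is a $(\Sigma^r\setminus B)$-universal set. It can be found deterministically by exhaustive search, or with high probability in polynomial time by the procedure in the proof.

### 5.2 The learners

A separating word is nearer to the word it separates than to every known word. So it forces the teacher to reveal something new.

**Theorem 14** *There is a deterministic learner with the following property. Given $\ell\ge1$ and $w\ge0$, and a target $L$ consisting of $n\ge1$ words of length at most $\ell$, it finds every word of $L$ whose length is within $w$ of the greatest length in $L$. It does not know $n$, and it makes $O(n^2\sigma^3\ell^{w+5}\log\sigma)$ correction queries, bounded or unbounded.*

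*In particular, languages with one word length are identifiable with polynomially many correction queries.*

PROOF. The learner keeps the set $K$ of all words of $L$ revealed so far, whether as corrections or by answers 'yes'. It first queries the empty word. Then it repeats the following round.

1. Let $\ell_K$ be the greatest length in $K$, or 0 if $K$ is empty.
2. For each $r$ with $\max(1,\ell_K-w)\le r\le\ell$, let $B_r$ be the set of all subsequences of length $r$ of words in $K$.
3. Query all words of $B_r\cup U_r(B_r)$, for all these $r$.
4. If no new word was revealed, output $K$ and stop.

There are at most $n+1$ rounds, and $|B_r|\le n\ell^w$. With Corollary 13, this gives the bound on the number of queries.

Suppose that, at the start of a round, some word $h\in L-K$ has a length $r$ within $w$ of the greatest length in $L$. Then $r$ is considered in step 2. If $h\in B_r$, it is queried and revealed.

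Otherwise, some $x\in U_r(B_r)$ separates $h$ from $B_r$. For each $s\in K$ we then have $\mathrm{lcs}(x,s)<r$. By Proposition 1(a),

$$\mathrm{ed}(x,s)>|x|-r=\mathrm{ed}(x,h).$$

Since $|h|\le|x|$, the word $h$ is eligible even as a bounded correction. So the answer to $x$ reveals a word outside $K$, however ties are broken. Thus the learner does not stop while such an $h$ is missing. ∎

If all word lengths in $L$ differ by at most $w$, the unbounded correction of the empty word supplies a suitable $\ell$. For constant $w$, there is also a polynomial-time learner with error probability at most $\delta$. In round $i$, it constructs each $U_r(B_r)$ at random with $\eta=\delta/(2\ell i^2)$.

The same sets settle the question of [MSZ26]. The *shuffle ideal* generated by a set $G$ of words consists of all words having some member of $G$ as a subsequence. The reduction of learning shuffle ideals to constructing universal sets is due to [MSZ26], and we include it for completeness.

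**Theorem 15** *Shuffle ideals generated by nonempty sets $G\subseteq\Sigma^r$, $r\ge1$, are identifiable with $O(|G|^2\sigma^3r^4\log\sigma)$ membership queries. The learner need not know $r$ or $|G|$.*

PROOF. Given a word of the ideal, go through its letters and delete each one whose deletion leaves the word in the ideal. This takes one query per letter. The resulting word has no proper subsequence in the ideal, so it is a generator.

Query $(01\cdots(\sigma-1))^i$ for $i=1,2,\ldots$ until the answer is 'yes'. This happens for some $i\le r$. Shrinking that word gives a first generator and the value of $r$.

Now let $B$ be the set of generators found so far, and query all words of $U_r(B)$. If $B\ne G$, some answer is 'yes'. Any word of $U_r(B)$ that gets the answer 'yes' shrinks to a generator outside $B$. Add this generator to $B$ and repeat. When all answers are 'no', we have $B=G$. There are $|G|$ rounds, and Corollary 13 gives the bound. ∎

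## 6 Conclusion

Edit corrections reveal the longest words of a finite language efficiently, but not all of its words. A small set of known words, some shorter and some longer than the hidden one, can absorb $\exp(\ell^{\Omega(1/\log\log\ell)})$ queries. Least counterexamples, bounded corrections and favourable tie-breaking do not remove this obstacle. Hence any class of languages that contains the finite ones needs some further source of information, such as a text or equivalence queries, to be learned efficiently.

Several questions remain open. We do not know what happens for two, three or four word lengths that are far apart. There is a gap between our lower bound and the trivial upper bound $\exp(O(\ell))$. Our hard languages have a slowly growing number of words, and it is open whether a constant number can already be hard. Finally, a deterministic polynomial-time construction of the sets $U_r(B)$ would make the learners of Section 5 both deterministic and time-efficient.
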